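# THE PRICE OF DECENTRALIZATION IN THE ON-LINE OPTIMIZATION OF COUPLED FINITE-STATE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much communication $K$ components need to tune a stochastic system on line when each observes only its own state. The system is a finite Markov chain with positive transition probabilities, smooth in the control and in an unknown parameter. Its steady-state cost has a unique, nondegenerate interior minimum. Performance is measured by minimax regret over a small ball of parameters, with $T$ periods and $B$ broadcast bits. Outside a nowhere dense set of parameters there are two cases. If local statistics determine the optimum to first order, then $O(\log^2T)$ bits give regret $O(\log T)$. Otherwise, every scheme has regret at least of order $\log T+\min\{\sqrt T,T/B\}$. This order is attained for $B\ge C\log^2T$, provided the full state identifies the parameter to first order. The lower bound allows interaction, asynchronous messages and signaling through the plant. It follows from a new bound on the Fisher information that components can exchange about a controlled Markov chain. We apply the result to two interfering radio nodes and to model-free optimization of local random decisions.

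## 1 Introduction

This paper concerns the limits of decentralized on-line optimization. A system consists of $K$ components, such as the nodes of a network, and each sees only its own part of the state. Together they must steer a control vector $u$ to the minimizer of a steady-state cost whose dependence on $u$ is not fully known.

Vázquez-Abad, Cassandras and Julka [16] showed that loose coordination suffices for convergence when the cost is a weighted sum of terms $J_k(u_k)$. Each component accumulates a derivative estimate from its own data and occasionally broadcasts an update. They closed by asking about systems in which $J_k$ depends on other components' parameters, or in which the objective is not additive.

We ask whether any scheme based on local observations and occasional messages can match a central observer in such systems. Four issues are involved.

**1. Rate of Convergence.** We compare schemes by their *regret*: the excess steady-state cost of the controls used, summed over $T$ periods. Under convexity and ergodicity conditions, centralized stochastic approximation with sample path gradients has regret $O(\log T)$ [10]. With noisy cost values alone, one resorts to finite differences [9], and the best order is $\sqrt T$ [13].

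**2. Communication.** In cooperative bandit problems, very little communication gives nearly centralized regret [12, 17]. There, each agent obtains complete samples. Here, every sample is split among the components, and the gradient may depend on correlations that no component sees. For linear-quadratic teams, [1] shows that regret can be linear without communication.

**3. Distributed Estimation.** Estimation from split i.i.d. samples is a classical subject [8, 19]. The closest result to ours is due to Hadar, Liu, Polyanskiy and Shayevitz [7]. Two parties with i.i.d. binary or Gaussian pairs, exchanging $B$ bits, can estimate their correlation with mean squared error of order $1/B$ and no better; see also [3, 5]. Fisher information bounds for parties holding independent samples appear in [2]. Our data are dependent in time, and their law responds to the messages.

**4. Probing and Signaling.** A parameter that cannot be seen under the optimal control may become visible when the control is varied. In centralized linear-quadratic control, the information gained in this way is bounded by the regret, which leads to $\sqrt T$ lower bounds [14, 20]. A decentralized component can also use its control to signal through the plant [18]. Such signals use no broadcast bits, so a lower bound must account for them separately.

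Our results concern finite-state systems with smooth, positive transition probabilities and a unique, nondegenerate interior optimum. Call a direction in parameter space *invisible* if, at the optimal control, it leaves the law of every component's own observation process unchanged to first order. Theorem 1 shows that, in an invisible direction and with a stationary start,

$$\text{Fisher information of all messages}\ \le\ C\,(\text{bits sent}+\text{total squared control deviation}).$$

Theorem 2 deduces that, if some invisible direction moves the optimum, the local minimax regret is at least of order

$$\log T+\min\{\sqrt T,\;T/B\}. \tag{1}$$

This order is attained when $B\ge C\log^2T$ and the full state identifies the parameter to first order. Thus $O(\sqrt T)$ bits cannot improve on the rate of finite differences, and logarithmic regret requires order $T/\log T$ bits. If instead the invisible directions have locally constant dimension and leave the optimum fixed, $O(\log^2T)$ bits give logarithmic regret. To our knowledge, neither the inequality for controlled Markov data nor this classification was known.

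Section 2 states the model. Section 3 defines the admissible schemes and gives three control structures that supply the upper bounds. Section 4 proves the information inequality and the classification. Section 5 treats model-free optimization. A two-node radio network serves as a running example.

## 2 System Model and Problem Statement

Component $k=1,\dots,K$ has a state $X^k_t$ in a finite set $\mathcal X_k$. The global state in period $t$ is $Z_t=(X^1_t,\dots,X^K_t)\in\mathcal Z=\prod_k\mathcal X_k$. Given the past and the control $u_t$, it has distribution

$$p(\,\cdot\mid Z_{t-r},\dots,Z_{t-1};\theta,u_t).$$

The memory $r\ge1$ and the history before period 1 are fixed. The function $p$ is known, while $\theta$ is an unknown point of an open set $\Theta\subset\mathbb R^d$. Controls lie in a compact box $U\subset\mathbb R^q$.

**Assumption 1:** All transition probabilities are positive and infinitely differentiable in $(\theta,u)$ on $\Theta\times U'$, where $U'$ is an open set containing $U$.

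Positivity holds, for instance, when an irreducible continuous-time chain on $\mathcal Z$ is observed at regular intervals.

Let $J_k(\theta,u)$ be the steady-state mean of a local cost $c_k(X^k_t)$ under the fixed control $u$. For a known smooth function $F$, the objective is

$$J(\theta,u)=F\big(u,J_1(\theta,u),\dots,J_K(\theta,u)\big).$$

Each $J_k$ may depend on all of $u$, and $F$ need not be additive. Fix a nominal parameter $\theta_0$.

**Assumption 2:** $J(\theta_0,\cdot)$ has a unique minimizer $\bar u$ over $U$. It is interior, and the Hessian $H$ there is positive definite.

Let $\Theta_0$ be a sufficiently small closed ball about $\theta_0$. By compactness and the implicit function theorem, the minimizer $u^*(\theta)$ is smooth on $\Theta_0$, and

$$c|u-u^*(\theta)|^2\le J(\theta,u)-J(\theta,u^*(\theta))\le C|u-u^*(\theta)|^2,\qquad \theta\in\Theta_0,\ u\in U. \tag{2}$$

Throughout, $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on the system, the ball and a chosen parameter direction. They never depend on $T$, $B$ or the scheme. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $L^2$ norm.

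The next assumption is needed only for the upper bound $T/B$.

**Assumption 3:** The derivative of $\theta\mapsto p(\cdot\mid\cdot\,;\theta,\bar u)$ at $\theta_0$ is injective.

**Example:** Two radio nodes each have room for one packet and receive Poisson arrivals at rate 1. Transmission times are exponential, with rate $u$ at node 1 and rate $(1-u)(\mu-\beta X^1)$ at node 2. Thus $\beta$ measures interference. The nodes observe their occupancies, and may change $u\in[1/4,3/4]$, at integer times. The cost is the loss rate $P(X^1=1)+P(X^2=1)$.

Let $\theta=(\mu,\beta)$ and $\theta_0=(1,0)$. Then

$$J(\theta_0,u)=\frac1{1+u}+\frac1{2-u},$$

so Assumptions 1 and 2 hold with $\bar u=1/2$ and $H=32/27$. The generator is an injective affine function of $\theta$. At $\theta_0$ it is reversible, so its spectrum is real and the derivative of the matrix exponential there is invertible. Hence Assumption 3 holds. △

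## 3 Decentralized Schemes and Control Structures

### 3.1 Admissible Schemes

The components share a random seed, independent of the plant noise. Before each period, and after the last, they take turns for any finite number of rounds. On its turn, a component either broadcasts a message or stays silent. Its choice is a function of the seed, its own past states and the earlier broadcasts.

Each coordinate of $u_t$ is set by a designated component as a function of the same data. The value need not be announced. Private randomization is covered, since it can be included in the seed.

The *transcript* $\Pi$ lists the messages with their senders and times. Its cost $|\Pi|$ is its length in a prefix-free code, which the scheme may choose as a function of the seed. With a predetermined schedule and format, this is the number of bits sent. A message sent at a privately chosen time needs $O(\log T)$ further bits for its time stamp.

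Write $X^k$ for the whole path of component $k$. For a fixed seed, a transcript occurs exactly when each component's path is consistent with it. Hence there are sets $\mathcal A_k(\pi)$ such that

$$\{\Pi=\pi\}=\bigcap_k\{X^k\in\mathcal A_k(\pi)\}. \tag{3}$$

The quantity we study is

$$\mathcal R(T,B)=\inf\ \sup_{\theta\in\Theta_0}E_\theta\sum_{t=1}^T\big[J(\theta,u_t)-J(\theta,u^*(\theta))\big],$$

where the infimum is over schemes with $E_\theta|\Pi|\le B$ for all $\theta\in\Theta_0$.

### 3.2 What Local Observations Reveal

A *local word* is a finite string of consecutive states of one component. Let $N(\theta)$ be the space of $v\in\mathbb R^d$ such that the stationary probability of every local word, under $(\theta+hv,u^*(\theta))$, has zero derivative at $h=0$. These are the invisible directions. We say that $\theta_0$ is

- *essentially coupled* if $Du^*(\theta_0)v\ne0$ for some $v\in N(\theta_0)$;
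- *locally determined* if, for all $\theta$ near $\theta_0$, the dimension of $N(\theta)$ is constant and $Du^*(\theta)$ vanishes on $N(\theta)$.

Among the points satisfying Assumption 2, those of neither type form a nowhere dense set. Indeed, $\dim N$ is upper semicontinuous, so it is locally constant on an open dense set. There $N(\theta)$ varies continuously and the essentially coupled points form an open set. Every other point there, off the boundary of that open set, is locally determined.

**Example (continued):** If $\beta=0$ is known, node 2 can identify $\mu$ from its occupancy. Then $N=\{0\}$ and the system is locally determined.

Now let $\beta$ be unknown and take $v=(2/3,1)$. The law of node 1 does not depend on $\theta$. Fix $u$ and start from the stationary law at $\theta_0$. The score of a continuous-time path in direction $v$ is $\int(2/3-X^1_{s-})\,dM_s$, where $M$ is the compensated departure process of node 2.

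At $\theta_0$ the nodes are independent, so conditioning on node 2 replaces $X^1$ by its mean $1/(1+u)$. To first order in $h$, node 2 is therefore distributed as an isolated queue with service rate

$$(1-u)\Big[1+h\Big(\frac23-\frac1{1+u}\Big)\Big].$$

Letting the starting time tend to $-\infty$ gives the same statement in steady state. At $u=1/2$ the perturbation vanishes, so $v\in N(\theta_0)$. The formula also gives $\partial_h\partial_uJ=-8/81$ there, whence $Du^*(\theta_0)v=1/4$. The system is essentially coupled. △

### 3.3 Control Structures

All three structures work in epochs $n=1,2,\dots$ of $(q+1)4^n$ periods, the last being cut off at $T$. They maintain an iterate $u(n)$, starting from $\bar u$. Each update is projected onto a small closed ball $U_0$ about $\bar u$, interior to $U$. We take $\Theta_0$ so small that $u^*(\Theta_0)\subset U_0$.

By Assumption 1, the chain mixes geometrically under a constant control, uniformly in the control and the initial history. Frequencies of fixed words over at least $4^n$ periods therefore have $L^2$ error $O(2^{-n})$.

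#### 3.3.1 Exchange of Local Counts

Suppose $\theta_0$ is locally determined. Choose finitely many local words whose vector of stationary probabilities $m(\theta,u)$ satisfies $\ker\partial_\theta m(\theta_0,\bar u)=N(\theta_0)$. Put

$$\Gamma=\partial_um(\theta_0,\bar u),\qquad y(\theta)=m(\theta,u^*(\theta))-\Gamma u^*(\theta).$$

Then $Dy(\theta)$ vanishes on $N(\theta)$, and $\ker Dy(\theta_0)=N(\theta_0)$. Since rank is lower semicontinuous and $\dim N$ is constant, $\ker Dy(\theta)=N(\theta)$ near $\theta_0$. By the constant rank theorem, $u^*=\psi\circ y$ near $\theta_0$ for a smooth $\psi$, which we extend to a globally Lipschitz map.

In epoch $n$, the components:

1. Apply $u(n)$ and count their chosen words.
2. Broadcast the counts, which give a frequency vector $\hat m(n)$.
3. Set $u(n+1)=\operatorname{proj}_{U_0}\psi(\hat m(n)-\Gamma u(n))$.

Choose $U_0$ and $\Theta_0$ so that $\operatorname{Lip}(\psi)\,|\partial_um-\Gamma|\le1/4$ on their product. Then

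$$\|u(n+1)-u^*\|_2\le\tfrac14\|u(n)-u^*\|_2+C2^{-n}. \tag{4}$$

Thus $\|u(n)-u^*\|_2\le C2^{-n}$. Each epoch costs $O(1)$ regret, by (2), and $O(n)$ bits. The totals are $O(\log T)$ regret and $O(\log^2T)$ bits.

#### 3.3.2 Exchange of States

Suppose Assumption 3 holds. Let $m$ instead list the stationary probabilities of all *global* words of length $r+1$. These determine $p$ smoothly, so $y$ is an immersion at $\theta_0$. Again $u^*=\psi\circ y$, and (4) holds.

To form $\hat m(n)$, the components broadcast their states in every period. They do so for as many whole epochs as $B$ bits allow, and then freeze the control. For $B\ge C$, a frozen control has mean squared error $O(1/B)$. The regret is $O(\log T+T/B)$.

#### 3.3.3 Probing

This is a Kiefer–Wolfowitz scheme [9] and needs only Assumptions 1 and 2. Let $\delta_n=c2^{-n/2}$. In epoch $n$, the components:

1. Apply $u(n)$, and then each of its $q$ coordinate shifts by $\delta_n$, for $4^n$ periods each.
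2. Broadcast their state counts for each part, and form the finite difference estimate $\hat D(n)$ of $\nabla_uJ$.
3. Set $u(n+1)=\operatorname{proj}_{U_0}(u(n)-H^{-1}\hat D(n))$.

The gradient estimate has $L^2$ error $O(\delta_n+2^{-n}/\delta_n)=O(2^{-n/2})$. For small $U_0$ and $\Theta_0$ we have $|I-H^{-1}\nabla_u^2J|\le1/4$, so (4) holds with $2^{-n/2}$ in place of $2^{-n}$. Epoch $n$ costs $O(2^n)$ regret. The totals are $O(\sqrt T)$ regret and $O(\log^2T)$ bits.

## 4 Information Analysis

We first write the score in an invisible direction as a sum of pieces, each involving two different components. We then simulate the closed loop so that each piece corresponds to the product of two private random signs. Products of private signs are hard to learn through communication, and this yields the information inequality.

### 4.1 The Basic Framework

Fix $v\in N(\theta_0)$ and consider $\theta_0+hv$ for $|h|\le h_0$, where $h_0>0$ is such that this segment lies in $\Theta_0$.

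We use a *stationary start*: $Z_1,\dots,Z_r$ are drawn from the stationary chain at $(\theta_0+hv,\bar u)$, whatever the controls. This changes each path probability by a factor between $c$ and $C$. It therefore changes regret and expected communication only by constant factors.

Denote the resulting one-step probabilities by $p_t(z_t\mid z_{<t};h,u)$, and by $p_t^0$ their values at $(0,\bar u)$. They have memory at most $r$ and are at least some $a>0$. Let $Q=\prod_tp_t^0$ be the nominal law on $\mathcal Z^T$, and write $Q[\,\cdot\mid\cdot\,]$ for conditional expectation under it. The nominal score is

$$S=\sum_{t=1}^Ts_t,\qquad s_t=\partial_h\log p_t\big|_{h=0,\,u=\bar u}.$$

Since $Q[S\mid X^k]$ is the score of the local word $X^k$, invisibility gives

$$Q[S\mid X^k]=0,\qquad k=1,\dots,K. \tag{5}$$

Now fix $h$, a scheme and a value of its seed. Let $E$ denote expectation in the closed loop, and put

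$$e_t=|h|+|u_t-\bar u|,\qquad \mathcal E=E|\Pi|+\sum_tEe_t^2.$$

For a function $f$ on $\mathcal Z^T$, define

$$d_tf=Q[f\mid Z_{\le t}]-Q[f\mid Z_{<t}],\qquad f^\sharp=\sum_t d_tf\,\frac{p_t^0(Z_t\mid Z_{<t})}{p_t(Z_t\mid Z_{<t};h,u_t)}.$$

The map $f\mapsto f^\sharp$ is linear, and its summands are martingale differences in the closed loop.

The closed-loop score is $S^h=\sum_t\partial_h\log p_t(Z_t\mid Z_{<t};h,u_t)$. Since $d_tS=s_t$, the difference $S^h-S^\sharp$ is a sum of martingale differences bounded by $Ce_t$. Hence

$$\|S^h-S^\sharp\|_2\le C\sqrt{\mathcal E}. \tag{6}$$

### 4.2 The Decomposition Result

A *site* is a pair $i=(t,k)$. Its *owner* is $k$, and its value is $Z_i=X^k_t$. A function $f$ is *$i$-null* if

$$\sum_{z_i}Q(z)f(z)=0$$

for all values of the other sites. It is *elementary* on an interval $W$ of periods if it depends only on the states in $W$ and is null at two sites in $W$ with different owners. Write $W(t,L)=[t-L,t+L]\cap[1,T]$.

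An elementary function has zero conditional mean given any one component's path. The following is a quantitative converse.

**Proposition 1** *Under (5),*

$$S=\sum_{L\ge1}\ \sum_{t=1}^T\ \sum_{b\le CL^2}g_{L,t,b},$$

*where $g_{L,t,b}$ is elementary on $W(t,L+r)$ and $\|g_{L,t,b}\|\le C\rho^L$.*

**Proof:** See Appendix.

### 4.3 Two Auxiliary Results

The first lemma is, up to its constant, an infinitesimal form of the main inequality of [7]; compare also [5]. We include a short proof. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

**Lemma 1** *Let $\sigma,\tau$ be independent and uniform on $\{-1,1\}^n$. If they are also conditionally independent given $V$, then*

$$E\big(E[\langle\sigma,\tau\rangle\mid V]\big)^2\le\frac{\pi^2}2\,I(\sigma,\tau;V).$$

**Proof:** Multiply each sign by the absolute value of a fresh standard normal variable. This gives independent standard Gaussian vectors $\xi,\xi'$ that are conditionally independent given $V$. Moreover,

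$$I(\xi,\xi';V)=I(\sigma,\tau;V),\qquad E[\langle\xi,\xi'\rangle\mid V]=\tfrac2\pi E[\langle\sigma,\tau\rangle\mid V].$$

Let $\Sigma,\Sigma'$ be their conditional covariance matrices. By conditional independence and the inequality $x\ge1+\ln x$,

$$\operatorname{Var}(\langle\xi,\xi'\rangle\mid V)\ge\operatorname{tr}(\Sigma\Sigma')\ge n+\ln\det\Sigma+\ln\det\Sigma'.$$

Gaussian laws maximize entropy for a given covariance, so the right side has mean at least $n-2I(\xi,\xi';V)$. The unconditional variance is $n$. Thus $E[\langle\xi,\xi'\rangle\mid V]$, which has mean zero, has variance at most $2I(\xi,\xi';V)$. □

The second lemma allows the plant to be driven, with no error in law, by noisy copies of the controls. It uses the Laplace deconvolution identity familiar from measurement error models [15].

**Lemma 2** *There are a product density $\phi$ on $\mathbb R^q$ and transition probabilities $\tilde p_t(\cdot\mid\cdot\,;h,\tilde u)\ge c$, defined for all $\tilde u\in\mathbb R^q$, such that for $u\in U$,*

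$$\int\tilde p_t(\cdot\mid\cdot\,;h,\tilde u)\,\phi(\tilde u-u)\,d\tilde u=p_t(\cdot\mid\cdot\,;h,u).$$

*The relative entropy of $\phi(\cdot-u)$ with respect to $\phi(\cdot-\bar u)$ is at most $C|u-\bar u|^2$.*

**Proof:** Extend $p_t$ from $U$ to $\mathbb R^q$ by composing it with a smooth map that fixes $U$, has bounded derivatives, and takes values in a compact subset of $U'$. Set

$$\phi(x)=\prod_{l=1}^q\frac{e^{-|x_l|/\delta}}{2\delta},\qquad \tilde p_t=\prod_{l=1}^q\big(1-\delta^2\partial_l^2\big)p_t,$$

where $\partial_l$ acts on the $l$th control coordinate. The entries of $\tilde p_t$ sum to one and are uniformly positive for small fixed $\delta$. Two integrations by parts in each coordinate give the identity. A shift by $\delta x$ in one coordinate has relative entropy $|x|+e^{-|x|}-1\le x^2/2$. □

### 4.4 The Simulation Result

**Proposition 2** *Let $W_1,\dots,W_n$ be intervals of at most $\ell$ periods, with at least $r$ periods between any two. Let $g_l$ be elementary on $W_l$, with $\|g_l\|\le1$. Then*

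$$\Big\|E\Big[\sum_lg_l^\sharp\,\Big|\,\Pi\Big]\Big\|_2\le C\ell\sqrt{\mathcal E}.$$

**Proof:** *Step 1: A normal form.* Let $i,j$ be the two null sites of $g=g_l$. After splitting the sum into $K$ groups, we may assume that the same component, say component 1, owns $i$ for every $l$.

Fix reference values $o,o'$ at these sites. For $x\ne o$ and $x'\ne o'$, put

$$\chi(z)=(\mathbf 1_{z_i=x}-\mathbf 1_{z_i=o})(\mathbf 1_{z_j=x'}-\mathbf 1_{z_j=o'}).$$

Let $z[x,x']$ be $z$ with the two sites overwritten by $x,x'$. Nullity at both sites gives

$$(Qg)(z)=\sum_{x,x'}\chi(z)\,(Qg)(z[x,x']).$$

Write $\zeta\sim z$ if $\zeta$ agrees with $z$ away from $i,j$. Then $g$ is a sum of boundedly many functions of the form

$$\frac{\chi(z)}4\sum_{\zeta\sim z}\frac{Q(\zeta)}{Q(z)}\,w(\zeta), \tag{7}$$

where

$$w(z)=4\,g(z[x,x'])\,Q(Z_i=x,Z_j=x'\mid\text{the other sites of }z),\qquad |w|\le4.$$

It suffices to treat one such function for each $l$. We again call it $g$, or $g_l$.

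Let the *window* $\overline W$ be $W$ together with the next $r$ periods, cut off at $T$. The windows are disjoint. Both $g$ and $w$ depend only on the window and the $r$ periods before it. Also, $g$ is bounded by $C$ and is $i$-null, so $d_tg=0$ outside the window.

*Step 2: Kernels on a window.* Fix the history before a window. For strings $z$ and $\tilde u$ on the window, define

$$P(z\|\tilde u)=\prod_{t\in\overline W}\tilde p_t(z_t\mid z_{<t};h,\tilde u_t),\qquad \tilde w(z,\tilde u)=w_0+\sum_{t\in\overline W}d_tw\,\frac{p^0_t}{\tilde p_t},$$

where $w_0$ is the $Q$-conditional mean of $w$ given that history. Choose $M=C\ell$ such that $|\tilde w|\le M/2$.

Call a kernel *causal* if, for every $t$, its sum over $z_{>t}$ does not depend on $\tilde u_{>t}$. A positive causal kernel can be sampled on line, drawing $z_t$ once $\tilde u_t$ is known. The summands of $\tilde w$ are martingale differences under $P$, so the kernels

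$$A_\omega=\tfrac12P\,(1+\omega\tilde w/M),\qquad\omega=\pm1,$$

are positive and causal. Their masses are $\frac12(1+\omega w_0/M)$. We can therefore sample $(\omega,z)$ by drawing $\omega$ at the start of the window and then drawing $z$ on line.

For a kernel $A$, let

$$(OA)(z)=\tfrac14|\chi(z)|\sum_{\zeta\sim z}A(\zeta).$$

This overwrites sites $i,j$ by independent uniform choices from $\{x,o\}$ and $\{x',o'\}$. Hence $OP$ is causal. Overwriting affects at most $2(r+1)$ transition factors, so $OP\le CP$. Choose a constant $\alpha\in(0,1/2]$ with $\alpha OP\le P/2$. Then

$$A_0=\frac{P-\alpha OP}{1-\alpha}$$

is a positive causal probability kernel.

*Step 3: The simulation.* Draw independent uniform signs $\sigma_l,\tau_l$, $l\le n$. We generate a public path $\zeta$ and a path $Z$ shown to the components, which run the given scheme on $Z$. In each period we publish $\tilde u_t$, obtained by adding fresh noise of density $\phi$ to $u_t$.

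Outside the windows, draw $\zeta_t$ from $\tilde p_t$ and put $Z_t=\zeta_t$. At the start of window $l$, toss a public coin:

- With probability $1-\alpha$, draw $\zeta$ from $A_0$ and put $Z=\zeta$.
- With probability $\alpha$, draw $(\omega,\zeta)$ from $A_{\pm1}$. Put $Z=\zeta$ away from $i,j$. Set $Z_i=x$ if $\omega\sigma_l=1$, and $Z_i=o$ otherwise. Set $Z_j=x'$ if $\tau_l=1$, and $Z_j=o'$ otherwise.

The last $r$ states of a window ending before $T$ are not overwritten. Subsequent kernels can therefore be evaluated equally from $\zeta$ or from $Z$.

*Step 4: The law of the simulation.* Fix the whole shown path $z$. This fixes the controls. The joint density of all variables is then $\prod_t\phi(\tilde u_t-u_t)$ times a product over windows and outside periods. We may sum out the signs, the coins and $\zeta$ separately in each window. The result for a window is

$$(1-\alpha)A_0+\alpha O(A_1+A_{-1})=P.$$

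In the second branch, $\chi(Z)=\omega\sigma_l\tau_l$. The same sum weighted by $\sigma_l\tau_l$ is thus

$$\alpha\chi\,O(A_1-A_{-1})=\frac\alpha M\,\chi\,O(P\tilde w).$$

Both $P$ and $P\tilde w$ are sums of products in which each $\tilde p_t$ occurs at most once. By Lemma 2, integrating out $\tilde u$ replaces each $\tilde p_t$ by $p_t(\cdot\mid\cdot\,;h,u_t)$. Denote the resulting expressions by $P_u$ and $P_uw_u$. We conclude that $Z$ has exactly the closed-loop law, and that

$$E[\sigma_l\tau_l\mid Z]=\frac\alpha M\,G_l,\qquad G_l=\frac{\chi(Z)}4\sum_{\zeta\sim Z}\frac{P_u(\zeta)}{P_u(Z)}\,w_u(\zeta). \tag{8}$$

In this sum the controls keep their realized values.

Compare (8) with (7). The probability ratios involve at most $2(r+1)$ factors, so they are bounded and differ by at most $C\sum_{t\in\overline W_l}e_t$. Since $|p^0_t/p_t-1|\le Ce_t$, the same bound holds for $|w_u-w|$ and for $|g_l^\sharp-g_l|$. Hence

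$$|G_l-g_l^\sharp|\le C\sum_{t\in\overline W_l}e_t.$$

Both $G_l$ and $g_l^\sharp$ are determined by $Z$ up to the end of window $l$. Both have mean zero given $Z$ before that window. For $G_l$, this follows from (8), because $\sigma_l\tau_l$ is independent of the earlier path. By orthogonality and the Cauchy–Schwarz inequality,

$$\Big\|\sum_l(G_l-g_l^\sharp)\Big\|_2^2\le C\ell\,\mathcal E. \tag{9}$$

*Step 5: The public record.* Let $V$ consist of the coins, the $\omega$'s, $\zeta$, $\tilde u$ and $\Pi$. By (3), its density given the signs is

$$f(V\mid\sigma,\tau)=\kappa\,\prod_t\phi(\tilde u_t-u_t)\prod_k\mathbf 1\{X^k\in\mathcal A_k(\Pi)\}.$$

Here $\kappa$ is the probability of the coins, the $\omega$'s and $\zeta$ for the given $\tilde u$. It does not involve the signs.

Given $V$, the path $X^1$ is a function of $\sigma$, and every other $X^k$ is a function of $\tau$. Each control coordinate is a function of $\Pi$ and one local path. Since $\phi$ is a product density, $f$ factors into a function of $\sigma$ and a function of $\tau$. Thus $\sigma,\tau$ are conditionally independent given $V$.

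By Kraft's inequality, $f_0(V)=\kappa\,2^{-|\Pi|}\prod_t\phi(\tilde u_t-\bar u)$ has total mass at most one. By Lemma 2,

$$I(\sigma,\tau;V)\le E\ln(f/f_0)\le(\ln2)\,E|\Pi|+C\sum_tE|u_t-\bar u|^2\le C\mathcal E.$$

Finally, $\Pi$ is a function of $Z$ and also part of $V$. By (8), Jensen's inequality and Lemma 1,

$$\Big\|E\Big[\sum_lG_l\,\Big|\,\Pi\Big]\Big\|_2=\frac M\alpha\,\big\|E[\langle\sigma,\tau\rangle\mid\Pi]\big\|_2\le C\ell\sqrt{\mathcal E}.$$

Together with (9), this proves the proposition. □

### 4.5 The Main Results

**Theorem 1** *Under Assumptions 1 and 2, let $v\in N(\theta_0)$ and use the stationary start. For every $T$, every admissible scheme and $|h|\le h_0$, the Fisher information about $h$ in the seed and the transcript satisfies*

$$\mathcal I(h)\le C\Big(E_h|\Pi|+\sum_{t=1}^TE_h|u_t-\bar u|^2+Th^2\Big). \tag{10}$$

**Proof:** For a fixed seed, the Fisher information is $\|E[S^h\mid\Pi]\|_2^2$. For each $L$, group the functions of Proposition 1 by the index $b$ and by the residue of $t$ modulo $2L+3r+1$. There are $O(L^3)$ groups. After division by $C\rho^L$, each satisfies the hypotheses of Proposition 2 with $\ell=2L+2r+1$. Therefore

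$$\|E[S^\sharp\mid\Pi]\|_2\le C\sum_{L\ge1}L^4\rho^L\sqrt{\mathcal E}\le C\sqrt{\mathcal E}.$$

Add (6), square, and average over the seed. □

**Theorem 2** *Under Assumptions 1 and 2, the following hold for every sufficiently small closed ball $\Theta_0$ about $\theta_0$ and all large $T$.*

*(a) If $\theta_0$ is essentially coupled, then for all $B\ge1$,*

$$\mathcal R(T,B)\ge c\big(\log T+\min\{\sqrt T,\,T/B\}\big).$$

*If also Assumption 3 holds and $B\ge C\log^2T$, then*

$$\mathcal R(T,B)\le C\big(\log T+\min\{\sqrt T,\,T/B\}\big).$$

*(b) If $\theta_0$ is locally determined and $B\ge C\log^2T$, then $\mathcal R(T,B)\le C\log T$.*

*(c) If $Du^*(\theta_0)\ne0$, then $\mathcal R(T,B)\ge c\log T$ for every $B$.*

**Proof:** Part (b) was shown in section 3.3.1. For the upper bound in (a), use section 3.3.2 if $B\ge\sqrt T$, and section 3.3.3 otherwise.

For (c), choose $v$ with $Du^*(\theta_0)v\ne0$. After reducing $h_0$, some coordinate $\eta(h)$ of $u^*(\theta_0+hv)$ satisfies $|\eta'|\ge c$ on $[0,h_0]$. Fix a smooth prior density on this interval that vanishes at the endpoints and has finite Fisher information $I_0$.

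The van Trees inequality [4] states that any estimator of $\eta(h)$ has Bayes mean squared error at least $(E\eta')^2/(I_0+EI_{\rm data})$, where $I_{\rm data}$ is the Fisher information of the data. The seed and $Z_{<t}$ have Fisher information at most $Ct$. The corresponding coordinate of $u_t$ therefore has Bayes mean squared error at least $c/t$. Sum over $t$ and use (2).

For the lower bound in (a), choose such a $v$ in $N(\theta_0)$. Consider a scheme with budget $B$ and worst-case regret $R$, which is positive by (c). Pass to the stationary start. For $0\le h\le h_0$,

$$E_h|\Pi|\le CB,\qquad \sum_tE_h|u_t-u^*(\theta_0+hv)|^2\le CR. \tag{11}$$

Let $h_1=\sqrt{C_1R/T}$, with $C_1$ a large constant. If $h_1>h_0$, then $R\ge cT$ and we are done.

Otherwise, let the component that sets the chosen coordinate broadcast one last bit. The bit says whether the time average of this coordinate is nearer to $\eta(h_1)$ than to $\eta(0)$. By (11) and Markov's inequality, it is wrong with probability at most $CR/(Th_1^2)\le1/4$ under both $h=0$ and $h=h_1$.

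The derivative in $h$ of the probability that this bit is 1 has absolute value at most $\sqrt{\mathcal I(h)}$. By (10) and (11), $\mathcal I(h)\le C(B+R)$ on $[0,h_1]$. Hence $1/2\le Ch_1\sqrt{B+R}$, that is,

$$R\,(R+B)\ge cT. \tag{12}$$

This gives $R\ge c\min\{\sqrt T,T/B\}$. Combine it with (c). □

**Corollary 1** *Under Assumptions 1 and 2, let $\theta_0$ be essentially coupled. Regret $O(\log T)$ on $\Theta_0$ requires $\Omega(T/\log T)$ bits. For $0<\gamma<1/2$, regret $O(T^\gamma)$ requires $\Omega(T^{1-\gamma})$ bits.*

This is immediate from (12).

**Remark:** The bounds cover asynchronous schemes of the type in [16], run on the observations of our model, whatever their local estimators. If such a scheme sends on average at most $n\ge1$ updates of $O(\log T)$ bits each, its worst-case regret around an essentially coupled point is at least of order $\min\{\sqrt T,T/(n\log T)\}$.

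**Example (continued):** If the nodes know that $\beta=0$, then $O(\log^2T)$ bits give regret $O(\log T)$. If they must allow for interference in a small fixed range, however small, then the minimax regret is given by (1). With the same budget it is of order $\sqrt T$. △

## 5 An Application

We show that essential coupling is the rule in a standard model-free setting, that of likelihood ratio gradient estimation [6].

Let $X^k_t=(Y^k_t,A^k_t)$. The local outcome $A^k_t$, such as the success of a transmission, has a known, smooth, positive distribution $\pi_k(\cdot\mid Y^k_t;u^{(k)})$. Here $u^{(k)}$ is the control coordinate of component $k$. These outcomes are plant noise, conditionally independent given $Y_t$, and are not generated from the shared seed.

The vector $Y_t$ is drawn from an unknown kernel $\theta(\cdot\mid Z_{t-2},Z_{t-1})$, and $\Theta$ is the set of all positive kernels of this form. The objective is $J=F_0(u)+\sum_kJ_k$, with $F_0$ known and local costs $c_k(Y^k)$. Assumptions 1 and 3 hold automatically.

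**Proposition 3** *Let $\theta_0$ be any positive kernel that depends only on the last period and satisfies Assumption 2. Suppose that $c_2$ is not constant and that $\partial\pi_1/\partial u^{(1)}$ is not identically zero at $\bar u$. Then $\theta_0$ is essentially coupled. Consequently, $\mathcal R(T,B)$ has order (1) for $B\ge C\log^2T$.*

**Proof:** Work with the two-sided stationary chain at $(\theta_0,\bar u)$. Let $\varphi_t$ be the derivative of $\log\pi_1(A^1_t\mid Y^1_t;u^{(1)})$ at $\bar u$. Choose state vectors $y',y''$ that differ only at component 2 and have different costs $c_2$. Define

$$f_t=\varphi_t\,\frac{\mathbf 1\{Y_{t+1}=y'\}-\mathbf 1\{Y_{t+1}=y''\}}{\theta_0(Y_{t+1}\mid Z_t)},\qquad g_t=f_t\,\frac{\mathbf 1\{Y_{t+2}=y'\}}{\theta_0(Y_{t+2}\mid Z_{t+1})}.$$

Multiplying the path law by $g_t$ cancels two transition factors. In the product, $A^1_t$ appears only in the derivative of $\pi_1$, which sums to zero. The variable $X^2_{t+1}$ appears only in the difference of indicators and in $\pi_2$, and again the sum is zero. Thus $g_t$ is null at the sites $(t,1)$ and $(t+1,2)$.

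The function $s_{t+2}=g_t-f_t+f_{t+1}$ depends on $(Z_t,Z_{t+1},Y_{t+2})$ and has mean zero given $Z_{\le t+1}$. It is therefore the one-step score of a direction $v$ in $\Theta$. For any function $\Phi$ of finitely many periods, the likelihood ratio formula gives

$$\partial_vE\Phi=\sum_{t\in\mathbb Z}E[\Phi s_t]=\sum_{t\in\mathbb Z}E[\Phi g_t]. \tag{13}$$

The terms in $f_t$ telescope and vanish by mixing. If $\Phi$ depends on one component only, every term on the right is zero. So $v\in N(\theta_0)$.

The likelihood ratio formula in the control gives, for every $\theta$,

$$\frac{\partial(J-F_0)}{\partial u^{(1)}}(\theta,\bar u)=\sum_{n\ge0}\sum_kE_\theta[\varphi_0\,c_k(Y^k_n)].$$

This series and its $\theta$-derivatives converge geometrically, so we may apply (13) term by term. The function $\varphi_0c_k(Y^k_n)$ depends only on the sites $(0,1)$ and $(n,k)$. Its product with $g_t$ has mean zero unless these are the two null sites of $g_t$, that is, unless $t=0$, $n=1$ and $k=2$. Hence

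$$\partial_v\frac{\partial J}{\partial u^{(1)}}=E[\varphi_0^2]\,\big(c_2(y'_2)-c_2(y''_2)\big)\ne0.$$

Since $H\,Du^*(\theta_0)v=-\partial_v\nabla_uJ$, the direction $v$ moves the optimum. □

In this setting, allowing one period of memory beyond that of the nominal system is enough to force the trade-off (1). This holds even if the nominal components are independent.

## 6 Conclusions

For smooth, positive finite-state models with a nondegenerate optimum, the communication needed for on-line optimization depends, outside a nowhere dense set of parameters, on whether local statistics determine the optimum to first order. If they do, a few broadcasts give logarithmic regret. If they do not, regret and communication obey $R(R+B)\ge cT$. Under first-order identifiability and for $B\ge C\log^2T$, the better of probing and exchanging raw states is then optimal up to a constant.

The results are local in the parameter, and regret is measured by the steady-state cost of the controls used. Positivity excludes events observed exactly by several components, and finiteness excludes unbounded queues. Removing these two restrictions, and finding how the constants depend on $K$, remain open.

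## APPENDIX

**Proof of Proposition 1:** Order the sites by time and then by owner. For a set $I$ of sites, let $Q_If$ be the conditional mean of $f$ given all sites *outside* $I$.

*Step 1: Two properties of conditioned chains.* Condition $Q$ on the values at an arbitrary set of sites, and call the law of the remaining sites $\bar Q$. For every site $i$, the marginals on the two sides of $i$ satisfy

$$\bar Q_{\le i}\otimes\bar Q_{>i}\le C\bar Q. \tag{14}$$

Indeed, at most $r+1$ transition factors involve both sides, and each lies in $[a,1]$.

Next, suppose two conditionings on the same set of sites agree on $W(t,L)$. For $L'\le L$, their laws on $W(t,L')$ satisfy

$$\text{total variation distance}\le C\rho^{L-L'}. \tag{15}$$

To see this, take independent samples from the two laws. Divide each side of $W(t,L)\setminus W(t,L')$ into blocks of $r$ periods. Given everything outside a block, the samples agree on it with probability at least $c$. Except with probability $C\rho^{L-L'}$, they therefore agree on a block on each side. No block is needed on a side where $W(t,L)$ reaches the end of $[1,T]$. Exchanging the samples between the outermost agreeing blocks preserves their joint probability, which proves (15).

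Call $f$ *concentrated at $t$* if $\|f\|\le C$ and, for each $L$, there is a function $f_L$ of the states in $W(t,L)$ with $\|f-f_L\|\le C\rho^L$. Let $\Lambda(t,L)$ be the set of sites in $W(t,L)$. For such $f$ and any $I$,

$$Q_If=0\quad\Longrightarrow\quad\|Q_{I\cap\Lambda(t,L)}f\|\le C\rho^L. \tag{16}$$

Indeed, by (15) applied to $f_{\lfloor L/2\rfloor}$, the function $Q_{I\cap\Lambda(t,L)}f$ changes by at most $C\rho^L$ when sites outside $\Lambda(t,L)$ change. Its conditional average over $I\setminus\Lambda(t,L)$ is $Q_If=0$.

*Step 2: A sweeping identity.* Fix the sites outside $I$. Let $\bar Q$ be the conditional law on $I$, and let $\nu=f\bar Q$. For $i\in I$, define

$$\Delta_i^If=\frac{\bar Q_{<i}\otimes\nu_{\ge i}-\bar Q_{\le i}\otimes\nu_{>i}}{\bar Q},$$

where subscripts denote marginals, and a marginal on no sites is the total mass. Telescoping and (14) give

$$f=Q_If+\sum_{i\in I}\Delta_i^If,\qquad\|\Delta_i^If\|\le C\|f\|. \tag{17}$$

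The two terms in the numerator have the same sum over $z_i$, so $\Delta_i^If$ is $i$-null.

If $f$ is $j$-null for another site $j\in I$, then so is $\Delta_i^If$. For $j>i$, both terms sum to zero over $z_j$. For $j<i$, both marginals of $\nu$ vanish.

Fix $t$, and call a function *$L$-local* if it depends only on $W(t,L+r)$. By the Markov property, $Q_I$ and $\Delta^I_i$ preserve $L$-locality whenever $I\subset\Lambda=\Lambda(t,L)$.

Let $\Lambda_k$ be the sites of $\Lambda$ *not* owned by $k$, and let $k(i)$ be the owner of $i$. Applying (17) twice gives

$$f=Q_\Lambda f+\sum_{i\in\Lambda}\Delta^\Lambda_iQ_{\Lambda_{k(i)}}f+\Psi_Lf,\qquad \Psi_Lf=\sum_{i\in\Lambda}\ \sum_{j\in\Lambda_{k(i)}}\Delta_i^\Lambda\Delta_j^{\Lambda_{k(i)}}f. \tag{18}$$

If $f$ is $L$-local, then $\Psi_Lf$ is a sum of at most $CL^2$ functions that are elementary on $W(t,L+r)$, each of norm at most $C\|f\|$. Their null sites lie in $\Lambda$, so $Q_\Lambda$ and every $Q_{\Lambda_k}$ annihilate them.

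*Step 3: Separating the components.* Let $f$ be concentrated at $t$ with mean zero. Put $\hat f_0=0$ and $\hat f_L=f_L-Q_{\Lambda(t,L)}f_L$ for $L\ge1$. By (16), $\|f-\hat f_L\|\le C\rho^L$. Each difference $\hat f_L-\hat f_{L-1}$ is $L$-local and is annihilated by $Q_{\Lambda(t,L)}$. By (17),

$$f=\sum_{L\ge1}\ \sum_{i\in\Lambda(t,L)}\Delta_i^{\Lambda(t,L)}(\hat f_L-\hat f_{L-1}).$$

Let $f^{[k]}$ be the part of this sum over sites owned by $k$. It is concentrated at $t$. An $i$-null function has mean zero given the path of any component that does not own $i$. Hence

$$Q[f^{[k]}\mid X^k]=Q[f\mid X^k],\qquad Q[f^{[k]}\mid X^{k'}]=0\quad(k'\ne k). \tag{19}$$

*Step 4: Making each summand invisible.* We use a coboundary argument of the kind familiar for Gibbs measures [11]. By (5),

$$\gamma_t^k:=Q\Big[\sum_{m\le t}s_m\,\Big|\,X^k\Big]=-Q\Big[\sum_{m>t}s_m\,\Big|\,X^k\Big].$$

By (15), changing $X^k_n$ changes $Q[s_m\mid X^k]$ by at most $C\rho^{|n-m|}$. Use the first expression when $n>t$ and the second when $n\le t$. In either case, $\gamma_t^k$ changes by at most $C\rho^{|n-t|}$. Since $\gamma^k_t$ has mean zero, it is concentrated at $t$. Also $\gamma_0^k=\gamma_T^k=0$.

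Put $\lambda_0=\lambda_T=0$ and $\lambda_t=\sum_k(\gamma_t^k)^{[k]}$ for $0<t<T$. By (19), $Q[\lambda_t\mid X^k]=\gamma_t^k$ for every $k$. The functions

$$g^t=s_t-\lambda_t+\lambda_{t-1}$$

therefore sum to $S$, are concentrated at $t$, and satisfy $Q[g^t\mid X^k]=0$ for every $k$.

*Step 5: Elementary pieces.* Fix $t$ and write $g=g^t$. Apply (16), first with $I$ the set of all sites and then with $I$ the set of sites not owned by $k$. This gives

$$\|Q_\Lambda g_L\|+\|Q_{\Lambda_k}g_L\|\le C\rho^L,\qquad\Lambda=\Lambda(t,L).$$

By (18), $\|g-\Psi_Lg_L\|\le C\rho^L$.

Set $\beta_1=\Psi_1g_1$ and $\beta_L=\Psi_Lg_L-\Psi_{L-1}g_{L-1}$ for $L\ge2$. Then $g=\sum_L\beta_L$ and $\|\beta_L\|\le C\rho^L$. Each $\beta_L$ is $L$-local and is annihilated by $Q_\Lambda$ and every $Q_{\Lambda_k}$. A second use of (18) gives $\beta_L=\Psi_L\beta_L$. This is a sum of at most $CL^2$ elementary functions of norm at most $C\rho^L$, as required. □

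## References

[1] S.M. Asghari, Y. Ouyang, and A. Nayyar, 'Regret Bounds for Decentralized Learning in Cooperative Multi-Agent Dynamical Systems,' arXiv:2001.10122, 2020.

[2] L.P. Barnes, Y. Han, and A. Özgür, 'Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information,' *J. Machine Learning Research*, vol. 21, 2020.

[3] A. Chakrabarti and O. Regev, 'An Optimal Lower Bound on the Communication Complexity of Gap-Hamming-Distance,' *SIAM J. on Computing*, vol. 41, 2012.

[4] R.D. Gill and B.Y. Levit, 'Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound,' *Bernoulli*, vol. 1, 1995.

[5] U. Girish, M. Sinha, A. Tal, and K. Wu, 'Fourier Growth of Communication Protocols for XOR Functions,' *Proc. IEEE FOCS*, 2023.

[6] P.W. Glynn, 'Likelihood Ratio Gradient Estimation for Stochastic Systems,' *Communications of the ACM*, vol. 33, no. 10, 1990.

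[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, 'Communication Complexity of Estimating Correlations,' *Proc. ACM STOC*, 2019; arXiv:1901.09100.

[8] T.S. Han and S. Amari, 'Statistical Inference under Multiterminal Data Compression,' *IEEE Trans. on Information Theory*, vol. 44, 1998.

[9] J. Kiefer and J. Wolfowitz, 'Stochastic Estimation of the Maximum of a Regression Function,' *Annals of Mathematical Statistics*, vol. 23, 1952.

[10] X. Li, J. Liang, X. Chen, and Z. Zhang, 'Convergence and Inference of Stream SGD, with Applications to Queueing Systems and Inventory Control,' arXiv:2309.09545.

[11] W. Parry and M. Pollicott, *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*, Astérisque 187–188, 1990.

[12] S. Salgia and Q. Zhao, 'Distributed Linear Bandits under Communication Constraints,' arXiv:2211.02212, 2022.

[13] O. Shamir, 'On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization,' *Proc. COLT*, 2013.

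[14] M. Simchowitz and D.J. Foster, 'Naive Exploration is Optimal for Online LQR,' *Proc. ICML*, 2020.

[15] L.A. Stefanski and R.J. Carroll, 'Deconvoluting Kernel Density Estimators,' *Statistics*, vol. 21, 1990.

[16] F.J. Vázquez-Abad, C.G. Cassandras, and V. Julka, 'Centralized and Decentralized Asynchronous Optimization of Stochastic Discrete Event Systems,' *IEEE Trans. on Automatic Control*, vol. 43, 1998.

[17] Y. Wang, J. Hu, X. Chen, and L. Wang, 'Distributed Bandit Learning: Near-Optimal Regret with Efficient Communication,' arXiv:1904.06309, 2019.

[18] H.S. Witsenhausen, 'A Counterexample in Stochastic Optimum Control,' *SIAM J. on Control*, vol. 6, 1968.

[19] Z. Zhang and T. Berger, 'Estimation via Compressed Information,' *IEEE Trans. on Information Theory*, vol. 34, 1988.

[20] I. Ziemann and H. Sandberg, 'Regret Lower Bounds for Learning Linear Quadratic Gaussian Systems,' arXiv:2201.01680, 2022.
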